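# The Price of Re-closing Subcompositions in High-Dimensional Log-Contrast Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In subcompositional regression, taxa are divided into groups, abundances are re-closed within each group, and the coefficients of each group sum to zero. The group totals do not affect the response and are discarded. With $n$ samples, $p$ taxa and $s$ nonzero coefficients, the de-biased confidence intervals of Shi, Zhang and Li (2016) require $s=o(\sqrt n/\log p)$. This paper asks whether that requirement can be relaxed when the log-abundances follow a Gaussian graphical model with bounded degree and bounded spectrum. For groups of bounded size, $s\le p^{1/2-\zeta}$ and $s\log p=o(n)$, the answer depends on the growth rate $b$ of the network of groups and on a number $\rho<1$ determined by the spectral bounds. If $b\rho^2\ge1$, root-$n$ intervals based on the subcompositions exist only when $s=O(\sqrt n/\log p)$. If $b\rho^2<1$ and $p$ is polynomial in $n$, they exist throughout the range. The minimax length is found up to constants whenever $b\rho^2\neq1$. When the group totals are kept, root-$n$ intervals exist up to $s\asymp n/\log^2p$ on both sides of the threshold. Discarding variables that are known to be irrelevant to the response can therefore lengthen the best interval by a power of $n$.

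**Keywords:** Compositional coherence; Confidence interval; De-biased lasso; Graphical model; Log-contrast model; Minimax lower bound.

## 1 Introduction

Sequencing studies of the microbiome report relative abundances of taxa, and the taxa are nested in larger groups such as genera and families. The log-contrast model of Aitchison and Bacon-Shone (1984), studied in high dimensions by Lin et al. (2014), relates these abundances to a response under one zero-sum constraint. Shi, Zhang and Li (2016), hereafter SZL, imposed one constraint per group. The mean response then depends only on the subcompositions, which are the abundances re-closed within each group. Their confidence intervals use nothing else, in keeping with the principle of subcompositional coherence (Aitchison, 1982). The intervals have length of order $n^{-1/2}$ and are justified for $s=o(\sqrt n/\log p)$.

In unconstrained regression with an arbitrary unknown design covariance, this order of sparsity is necessary (Cai and Guo, 2017). The hard designs have a precision matrix with a row of about $s$ nonzero entries. For Gaussian designs with a sparse precision matrix, the requirement weakens to $s=o(n/\log^2p)$ (Javanmard and Montanari, 2018; see also Bellec and Zhang, 2022). A sparse precision matrix for the log-abundances is a standard model of microbial networks (Kurtz et al., 2015). Zhang, Wang and Lin (2023) showed that, in high dimensions, it can be estimated from compositions as accurately as from absolute abundances. These results suggest that the SZL requirement should be removable for sparse networks.

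This paper shows that the suggestion can fail when there are many small groups, and determines when it fails for groups of bounded size. Re-closing hides one variable per group. The hidden variables can form a tree of bounded degree that links one observed contrast to many others and leaves no other trace in the data. This gives a lower bound for every procedure based on the subcompositions. An estimator attains the bound, except for a logarithmic factor at the threshold. A second estimator uses the group totals and is not subject to it.

The closest earlier work is that of Javanmard and Montanari (2018) and Bradic et al. (2019). The lower bound of the former is $n^{-1/2}+\min(s,s_\Omega)\log p/n$, where $s_\Omega$ is the row sparsity of the precision matrix. It gives essentially nothing at bounded degree. The latter showed that, for approximately sparse models, root-$n$ estimation requires the regression or the precision row to have approximation index above $1/2$. That index also governs the upper bound here. Neither work shows that hard designs can arise from a network of bounded degree, or that irrelevant covariates can change the rate. The new ingredient is the hidden tree. It reproduces the prior of Cai and Guo (2017), and it attains exactly the decay exponent allowed by the bound of Demko, Moss and Smith (1984) for inverses of sparse matrices.

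Section 2 describes the model. Section 3 states the lower bound. Section 4 presents the two estimators and the resulting minimax rates. Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 Regression and Network Models for Subcompositions

### 2.1 The regression model

The taxa are partitioned into groups $G_1,\dots,G_r$, each with at least two members, and taxa 1 and 2 belong to $G_1$. Let $C$ have columns $1_{G_g}/\sqrt{|G_g|}$, and put $P=I_p-CC^\top$.

The $n\times p$ matrix $U$ of log absolute abundances has independent $N(0,\Theta^{-1})$ rows. The compositions are $X_{ij}=e^{U_{ij}}/\sum_le^{U_{il}}$. The subcompositions are in one-to-one correspondence with $\widetilde Z=UP$. The response follows the SZL model
$$
Y=\widetilde Z\beta+\epsilon,\qquad C^\top\beta=0,\qquad\|\beta\|_0\le s, \tag{1}
$$
where $\epsilon\sim N(0,I_n)$ is independent of $U$. The noise level is known and scaled to one. The target is $\beta_1$. Given the subcompositions, the group totals $\sum_{j\in G_g}X_{ij}$ are independent of $Y$, and their law does not involve $\beta$.

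Throughout, the eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$. Write
$$
\Sigma=P\Theta^{-1}P,\qquad \Omega=\Sigma^+,\qquad\widehat\Sigma=\widetilde Z^\top\widetilde Z/n,\qquad\lambda=\sqrt{\log p/n}.
$$
For vectors in $\mathbb R^n$, $\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. For a matrix, $\|A\|$ is the spectral norm and $|A|_\infty$ is the largest absolute entry.

### 2.2 Network classes and minimax length

The *group graph* of $\Theta$ joins two groups if $\Theta_{ij}\ne0$ for some $i$ in the first and $j$ in the second. Two classes of precision matrices are considered.

- $\mathcal D(d)$ consists of those with at most $d$ nonzero entries in each row.
- $\mathcal G(b)$, for an integer $b\ge2$, consists of those whose group graph has at most $4b^k$ vertices within distance $k$ of any vertex, for every $k\ge0$.

A group graph of maximum degree $b+1$ satisfies the growth condition. If every group has at most $m$ members, then $\mathcal G(b)\subset\mathcal D(4bm)$. Define
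$$
\rho=\frac{\kappa-1}{\kappa+1},\qquad\nu=\frac{\log(1/\rho)}{\log b},\qquad\text{so that}\quad b\rho^2=b^{1-2\nu}.
$$

Fix $\alpha\in(0,1/2)$ and a class $\mathcal T$. Consider intervals that cover $\beta_1$ with probability at least $1-\alpha$ for all $\Theta\in\mathcal T$ and all $\beta$ in (1). Let $\mathcal L_{\rm sub}(\mathcal T)$ be the infimum of the worst-case expected length over such intervals based on $(Y,\widetilde Z)$. Let $\mathcal L_{\rm full}(\mathcal T)$ be the same quantity for intervals based on $(Y,X)$.

**Condition A.** $n,p\to\infty$, $s\ge4$ and $s\log p=o(n)$.

**Condition B.** $s\le p^{1/2-\zeta}$ for a fixed $\zeta>0$.

Condition B is used only for lower bounds. The parameters $\alpha,\kappa,b,d,m,\zeta$ are fixed, and the positive constants $c,K$ depend only on them. Statements hold for all large $n$. Every $O_P$ term is uniform over the parameter space.

### 2.3 The SZL estimator

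Put $\mu=K_\mu\lambda$ with $K_\mu$ a sufficiently large constant. The constrained lasso is
$$
\widehat\beta^n\in\arg\min_{C^\top\beta=0}\ \tfrac12\|Y-\widetilde Z\beta\|_n^2+\mu\|\beta\|_1 .
$$
Let the $j$th row of $M$ minimize $u^\top\widehat\Sigma u$ subject to $\|\widehat\Sigma u-Pe_j\|_\infty\le\mu$, and put $\widetilde M=PMP$. The SZL estimator is
$$
\widehat\beta^u=\widehat\beta^n+\widetilde M\widetilde Z^\top(Y-\widetilde Z\widehat\beta^n)/n .
$$

Conditions 1–4 of SZL hold in the present model. Their Condition 5 is a restricted isometry condition on $\widetilde Z$. Since $\widetilde Z1_{G_g}=0$, it forces every group to have more than $2s$ members. It thus excludes small groups, such as those in their own simulations. For Gaussian designs the condition is not needed.

**Proposition 1.** *Under Condition A, for every partition and every $\Theta$ with eigenvalues in $[1/\kappa,\kappa]$,*
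$$
\sqrt n(\widehat\beta^u-\beta)=B+\Delta,\qquad B\mid U\sim N(0,\widetilde M\widehat\Sigma\widetilde M^\top),\qquad\|\Delta\|_\infty=O_P(s\log p/\sqrt n).
$$
*Moreover, $\widehat\beta_1^u-\beta_1=O_P(n^{-1/2}+s\log p/n)$.*

This is the rate whose improvement is in question.

## 3 A Lower Bound for Procedures Based on Subcompositions

Define
$$
\phi(k)=\min\{k\lambda^2,\ k^{1/2-\nu}\lambda\},\qquad\psi=\max_{1\le k\le s}\phi(k),
$$
where $k$ ranges over integers.

**Theorem 1.** *Assume Conditions A and B, and let $b\ge2$ be an integer.*

1. *If at least $s$ groups have at most $m$ members, then $\mathcal L_{\rm sub}\{\mathcal D((2b+1)m)\}\ge c\,(n^{-1/2}+\psi)$.*
2. *If every group has at most $m$ members, then $\mathcal L_{\rm sub}\{\mathcal G(b)\}\ge c\,(n^{-1/2}+\psi)$.*

For $s\le(n/\log p)^{1/(1+2\nu)}$, one has $\psi=s\log p/n$. In this range the SZL estimator is rate optimal among all procedures that use the subcompositions. For any $\kappa>1$, the exponent $1/(1+2\nu)$ can be brought arbitrarily close to one by a fixed choice of $b$.

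The construction places the log-ratio of taxa 1 and 2 at the root of a $b$-ary tree. Each internal node is the mean log-abundance of a small group, which re-closing removes. The leaves are log-ratios of randomly chosen pairs of taxa. Siblings receive negatively correlated innovations, chosen so that the leaves are exactly independent of one another. Their mutual correlations therefore do not reveal which pairs were chosen.

At depth $\ell$, each of the $b^\ell$ leaves can have covariance of order $(\rho/\sqrt b)^\ell$ with the root. The sum of these covariances stays bounded away from zero exactly when $b\rho^2\ge1$. This condition has the same form as the threshold of Kesten and Stigum (1966).

## 4 De-biased Estimators and Their Rates

### 4.1 An estimator based on subcompositions

Suppose that every group has at most $m$ members. Choose a reference taxon in each group, different from taxon 1. Form the log-ratios of the other taxa to their references. Let $w\in\mathbb R^n$ be the log-ratio of taxon 1, and let $V$ be the matrix of the remaining log-ratios. Model (1) becomes
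$$
Y=\beta_1w+V\theta+\epsilon,\qquad\|\theta\|_0\le s .
$$
Below, the lasso of $y$ on $V$ is a minimizer of $\frac12\|y-Vu\|_n^2+\mu\|u\|_1$.

**Algorithm 1.** *Input:* $Y,\widetilde Z$.

1. Set $\mathcal I=[\widehat\beta_1^n-K_1\sqrt s\lambda,\ \widehat\beta_1^n+K_1\sqrt s\lambda]$ for a large constant $K_1$.
2. Let $\widehat\gamma$ be the lasso of $w$ on $V$, and put $\widehat\eta=w-V\widehat\gamma$.
3. For each $t$, let $\widehat\theta(t)$ be the lasso of $Y-tw$ on $V$. Put $R(t)=Y-tw-V\widehat\theta(t)$ and $T(t)=\langle\widehat\eta,R(t)\rangle_n$.
4. Output the smallest minimizer $\widehat\beta_1^{\rm sub}$ of $|T(t)|$ over $\mathcal I$.

Refitting at a hypothesized value follows Zhu and Bradic (2018). The analysis uses the leave-one-out idea of Javanmard and Montanari (2018).

**Theorem 2.** *Assume Condition A, and suppose that every group has at most $m$ members. Uniformly over $\Theta\in\mathcal G(b)$,*
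$$
\widehat\beta_1^{\rm sub}-\beta_1=O_P(n^{-1/2}+\bar\psi),\qquad\bar\psi=\sum_{j=1}^s\frac{\phi(j)}j .
$$
*Hence $\mathcal L_{\rm sub}\{\mathcal G(b)\}\le K(n^{-1/2}+\bar\psi)$.*

### 4.2 An estimator that keeps the group totals

Suppose now that the abundances are closed within *blocks*, each of which is a union of groups. The data are then $Y$ and $UP'$, where $P'$ centers a vector within each block. They determine $\widetilde Z=UP'P$. A single block corresponds to the full composition.

**Algorithm 2.** *Input:* $Y,UP'$.

1. Split the sample into two halves.
2. On the first half, compute $\widehat\beta^n$ and the second moment matrix $S'$ of the rows of $UP'$.
3. Let $\widehat\Theta$ minimize $|P'\Theta^{-1}P'-S'|_\infty$ over $\mathcal D(d)$, and put $\widehat u=(P\widehat\Theta^{-1}P)^+e_1$.
4. On the second half $(Y_*,\widetilde Z_*)$, of size $n_*$, compute $\widehat\beta_1^n+\widehat u^\top\widetilde Z_*^\top(Y_*-\widetilde Z_*\widehat\beta^n)/n_*$.
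5. Exchange the halves, and output the average $\widehat\beta_1^{\rm blk}$ of the two results with weights $n_*/n$.

**Theorem 3.** *Assume Condition A, and suppose that every block has at least $32\kappa^4d^2$ taxa. Uniformly over $\Theta\in\mathcal D(d)$,*
$$
\sqrt n(\widehat\beta_1^{\rm blk}-\beta_1)=B_1+O_P\big(\sqrt s\log p/\sqrt n\big),\qquad B_1\mid U\sim N\{0,(\Omega\widehat\Sigma\Omega)_{11}\}.
$$
*Both $(\Omega\widehat\Sigma\Omega)_{11}$ and $\widehat u_1$ equal $\Omega_{11}+o_P(1)$. Hence, if $s=o(n/\log^2p)$, the interval $\widehat\beta_1^{\rm blk}\pm\Phi^{-1}(1-\alpha/2)\sqrt{\widehat u_1/n}$ has asymptotic coverage $1-\alpha$.*

If the groups are themselves large, they can serve as the blocks. This is the case under Condition 5 of SZL once $s\ge16\kappa^4d^2$. For bounded-degree networks, the SZL requirement can therefore be relaxed to $s=o(n/\log^2p)$ when all groups are large, using the subcompositions alone. For small groups the situation is different.

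### 4.3 The minimax rates

**Corollary 1.** *Assume Conditions A and B, and suppose that every group has at most $m$ members.*

1. *The minimax length from the subcompositions is*
$$
\mathcal L_{\rm sub}\{\mathcal G(b)\}\asymp\frac1{\sqrt n}+
\begin{cases}
\min\Big\{\dfrac{s\log p}n,\ s^{1/2-\nu}\sqrt{\dfrac{\log p}n}\Big\},&b\rho^2>1,\\[3mm]
\min\Big\{\dfrac{s\log p}n,\ \Big(\dfrac{\log p}n\Big)^{2\nu/(1+2\nu)}\Big\},&b\rho^2<1.
\end{cases}
$$
*If $b\rho^2=1$, the first formula is a lower bound, and it is attained within a factor $\log(es)$.*
2. *If $b\rho^2\ge1$, then $\mathcal L_{\rm sub}\{\mathcal G(b)\}=O(n^{-1/2})$ if and only if $s=O(\sqrt n/\log p)$.*
3. *If $b\rho^2<1$ and $\log p=O(n^{(2\nu-1)/(4\nu)})$, then $\mathcal L_{\rm sub}\{\mathcal G(b)\}\asymp n^{-1/2}$.*
4. *For every $b$ and $\kappa$, $\mathcal L_{\rm full}\{\mathcal G(b)\}\asymp n^{-1/2}$ whenever $s=O(n/\log^2p)$.*

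For example, let the groups be pairs and let $\kappa=3$, so that $\rho=1/2$ and the threshold is $b=4$. Take $b=16$, $p\asymp n^3$ and $s\asymp n/\log^2p$. The minimax length is of order $n^{-1/4}$ from the subcompositions and of order $n^{-1/2}$ from the full composition. The response model and its constraints are the same in the two problems.

## 5 Discussion

Coherence can be required of a model or of an analysis. Imposing the constraints makes the model depend only on the subcompositions. Requiring the analysis to use only the subcompositions is a further step, and it can have a polynomial cost. The group totals are useful because they make the dependence among the covariates estimable. Algorithm 2 uses them only in fitting the network.

The lower bound needs many small groups. It does not apply to a partition into a few large phyla. It does apply to any larger class of designs, and when the noise level is unknown. The upper bounds are proved only for Gaussian designs and use the constants that define the class. Step 3 of Algorithm 2 is not convex, and no efficient implementation is claimed.

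Three gaps remain.

- A logarithmic factor separates the bounds at $b\rho^2=1$.
- The threshold is exact in terms of the growth of the group graph, but is located only within a factor of about two in terms of its maximum degree. The graphs of Theorem 1 have degree at most $2b$, while Theorem 2 covers all graphs of degree at most $b+1$.
- For groups of equal size $m$ and fixed $\kappa$, re-closing is costly when $m$ is below a multiple of $d$ and harmless when $m$ exceeds a multiple of $d^2$. The intermediate range is open.

## Appendix

"With high probability" means with probability tending to one, uniformly over the parameter space. Two elementary facts are used repeatedly.

First, let the columns of $L$ be any basis of the range of $P$. Then
$$
\Omega=L(L^\top\Theta^{-1}L)^{-1}L^\top=\Theta-\Theta C(C^\top\Theta C)^{-1}C^\top\Theta. \tag{2}
$$
The middle expression does not depend on the basis, and it equals $\Sigma^+$ when the basis is orthonormal. The second equality holds because $\Theta^{-1/2}L$ and $\Theta^{1/2}C$ span orthogonal complements, so their projections sum to $I_p$. For $r=1$ this is Theorem 1 of Zhang, Wang and Lin (2023). It follows that $\Omega\Sigma=P$ and $P/\kappa\preceq\Omega\preceq\kappa P$. In particular, $1/(2\kappa)\le\Omega_{11}\le\kappa$.

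Second, consider $O(p^2)$ pairs of centered, jointly Gaussian variables with bounded variances. By Bernstein's inequality, their empirical second moments are all within $K\lambda$ of the true ones with high probability. The constant $K_\mu$ is chosen accordingly.

The first two lemmas are standard (see Bickel, Ritov and Tsybakov, 2009) and are proved in the form needed here.

**Lemma 1.** *Under Condition A there are constants $c_0,K_0$ such that, with high probability, $A=U$ satisfies*
$$
c_0\|u\|_2^2-K_0\lambda^2\|u\|_1^2\le\|Au\|_n^2\le K_0(\|u\|_2^2+\lambda^2\|u\|_1^2)\quad\text{for all }u. \tag{3}
$$

*Proof.* Put $E=U^\top U/n-\Theta^{-1}$ and $k_0=\lfloor c/\lambda^2\rfloor$. An $n\times k$ standard Gaussian matrix has all singular values within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). For small $c$, a union bound shows that, with high probability, all principal submatrices of $E$ of order at most $2k_0$ have norm at most $1/(4\kappa)$.

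Split $u$ into pieces of $k_0$ coordinates in decreasing order of magnitude. The $\ell_2$ norms of the pieces sum to at most $\|u\|_2+\|u\|_1/\sqrt{k_0}$. Hence $|u^\top Eu|\le(\|u\|_2^2+\|u\|_1^2/k_0)/(2\kappa)$, which gives (3). □

**Lemma 2.** *Let $A$ satisfy (3) for all $u$ in a subspace $\mathcal S$. Let $y=A\theta+e+\delta$, where $\theta\in\mathcal S$, $\|\theta\|_0\le k$, $k\ge1$, $\|A^\top e\|_\infty\le n\mu/2$ and $\|\delta\|_n^2\le Kk\lambda^2$. Let $\widehat\theta$ minimize $\frac12\|y-Au\|_n^2+\mu\|u\|_1$ over $\mathcal S$, and put $h=\widehat\theta-\theta$. If $k\lambda^2$ is sufficiently small, then*
$$
\|h\|_2+\|Ah\|_n\le K'\sqrt k\lambda,\qquad\|h\|_1\le K'k\lambda .
$$
*If $\mathcal S$ is the whole space, then also $\|\widehat\theta\|_0\le K'k$. Here $K'$ depends only on $c_0,K_0,K,K_\mu$.*

*Proof.* Compare the objective at $\widehat\theta$ and at $\theta$. Use $\|\theta\|_1-\|\widehat\theta\|_1\le2\sqrt k\|h\|_2-\|h\|_1$ and $\langle\delta,Ah\rangle_n\le\|\delta\|_n^2+\|Ah\|_n^2/4$. This gives
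$$
\tfrac14\|Ah\|_n^2+\tfrac\mu2\|h\|_1\le\|\delta\|_n^2+2\mu\sqrt k\|h\|_2 .
$$
Thus $\|Ah\|_n^2+\lambda\|h\|_1\le K'x$, where $x=k\lambda^2+\sqrt k\lambda\|h\|_2$. By (3), $\|h\|_2^2\le K'(x+x^2)$. For small $k\lambda^2$ this implies $\|h\|_2\le K'\sqrt k\lambda$, and the other two bounds follow.

For the last claim, let $u$ be the sign vector of $\widehat\theta$ and let $\widehat k=\|\widehat\theta\|_0$. The optimality conditions give $\langle Au,e+\delta-Ah\rangle_n=\mu\widehat k$. Therefore, by (3),
$$
\mu\widehat k/2\le\|Au\|_n\|\delta-Ah\|_n\le K'(\widehat k+\lambda^2\widehat k^2)^{1/2}\sqrt k\lambda .
$$
Squaring and using the smallness of $k\lambda^2$ gives $\widehat k\le K'k$. □

On the range of $P$ one has $\widetilde Zu=Uu$. Lemmas 1 and 2 therefore show that, with high probability,
$$
\|\widehat\beta^n-\beta\|_2\le K\sqrt s\lambda,\qquad\|\widehat\beta^n-\beta\|_1\le Ks\lambda. \tag{4}
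$$

**Proof of Proposition 1.** As in SZL, the decomposition holds with $B=\widetilde M\widetilde Z^\top\epsilon/\sqrt n$ and $\Delta=\sqrt n\,P(M\widehat\Sigma-P)(\beta-\widehat\beta^n)$. With high probability, $\Omega e_j$ is feasible in the $j$th program and $\|\widetilde Z\Omega e_j\|_n\le K$, for every $j$. Each row of $P$ has $\ell_1$ norm at most 2. So (4) gives $\|\Delta\|_\infty\le2\sqrt n\mu Ks\lambda$. Also,
$$
(\widetilde M\widehat\Sigma\widetilde M^\top)_{11}^{1/2}\le\sum_j|P_{1j}|\,\|\widetilde ZM^\top e_j\|_n\le2\max_j\|\widetilde Z\Omega e_j\|_n\le2K .\qquad\square
$$

The next lemma constructs the hidden tree. Fix $\ell\ge0$ and put $k=b^\ell$. The root forms generation 0 and has one child. Each node in generations $1,\dots,\ell$ has $b$ children. Each of the $k$ nodes in generation $\ell+1$ has one child, which is a leaf. The nodes in generations $1,\dots,\ell+1$ are called internal. There are fewer than $2k$ of them.

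**Lemma 3.** *For every $|a|\le\rho^{\ell+2}$ there is a centered Gaussian vector indexed by the nodes whose covariance matrix $\Gamma_a$ has the following properties.*

1. *Its eigenvalues lie in $[1/\kappa,\kappa]$.*
2. *Off the diagonal, $\Gamma_a^{-1}$ is nonzero only between a parent and a child or between siblings.*
3. *The root has variance one, the leaves are independent with variance one, and each leaf has covariance $a/\sqrt k$ with the root.*

*Proof.* Let $Q_i$ have rows indexed by generation $i+1$ and columns indexed by generation $i$. The column of a node is the normalized indicator of its children, so $Q_i^\top Q_i=I$. Put $\rho_0=a/\rho^{\ell+1}$ and $\rho_i=\rho$ for $1\le i\le\ell+1$. Then $|\rho_i|\le\rho$ for all $i$. Define a Markov chain over the generations by
$$
\xi_0\sim N(0,1),\qquad\xi_{i+1}\mid\xi_i\sim N(\rho_iQ_i\xi_i,\ I-\rho_i^2Q_iQ_i^\top).
$$
Each $\xi_i$ is standard normal, and for $j>i$,
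$$
\operatorname{Cov}(\xi_j,\xi_i)=\rho_i\cdots\rho_{j-1}\,Q_{j-1}\cdots Q_i .
$$
This proves property 3. The $(j,i)$ block of $\Gamma_a$ has norm at most $\rho^{|j-i|}$, so $\|\Gamma_a\|\le1+2\rho/(1-\rho)=\kappa$.

For $x=(x_0,\dots,x_{\ell+2})$, put $y_i=Q_i^\top x_{i+1}$. The joint density gives
$$
x^\top\Gamma_a^{-1}x=\|x\|_2^2+\sum_{i=0}^{\ell+1}\frac{\rho_i^2(\|x_i\|_2^2+\|y_i\|_2^2)-2\rho_ix_i^\top y_i}{1-\rho_i^2}.
$$
Property 2 can be read from this formula. The $i$th summand is at most $\frac\rho{1-\rho}(\|x_i\|_2^2+\|x_{i+1}\|_2^2)$. Hence $\|\Gamma_a^{-1}\|\le\kappa$, which completes property 1. □

**Proof of Theorem 1.** Let $\mathbb P_+$ and $\mathbb P_-$ be mixtures of laws in the model, with $\beta_1$ equal to $t_+$ and $t_-$ respectively. A valid interval contains both values with $\mathbb P_+$-probability at least $1-2\alpha-{\rm TV}(\mathbb P_+,\mathbb P_-)$. The minimax length is therefore at least
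$$
\{1-2\alpha-{\rm TV}(\mathbb P_+,\mathbb P_-)\}\,|t_+-t_-|. \tag{5}
$$

Put $f_0=(e_1-e_2)/\sqrt2$. Take first $\Theta=I_p$ and $\beta=\pm cf_0/\sqrt n$. The Kullback–Leibler divergence is $2c^2$, even if $U$ is observed. For small $c$, Pinsker's inequality and (5) give a lower bound of order $n^{-1/2}$ for both $\mathcal L_{\rm sub}$ and $\mathcal L_{\rm full}$.

It remains to prove the bound $c\phi(k)$ for $k=b^\ell$ with $2k+2\le s$. This suffices, because every integer in $[1,s]$ is within a factor $4b$ of such a $k$.

*Step 1: the networks.* Assign the vector $f_0$ to the root. Assign to the internal nodes distinct groups other than $G_1$, each with at most $m$ members. The vector of such a node is the corresponding column of $C$.

Next choose $q\ge p/(4m)$ disjoint pairs of taxa. Each pair lies within one group and avoids taxa 1 and 2 and the assigned groups. Under part 1, at least $(p-sm)/3-1$ such pairs are available. Under part 2, take one pair from each unassigned group other than $G_1$, which gives at least $p/m-s$ pairs. Both numbers exceed $p/(4m)$ for large $n$.

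Form $k$ disjoint batches of $N=\lfloor q/k\rfloor$ pairs. Independently for each $j$, assign to the $j$th leaf a uniformly random pair $\{i,i'\}$, $i<i'$, from the $j$th batch. Its vector is $(e_i-e_{i'})/\sqrt2$.

Let $F$ have the assigned vectors as columns. They are unit vectors with disjoint supports. Define
$$
\Theta=I_p+F(\Gamma_a^{-1}-I)F^\top,\qquad\text{so that}\quad\Theta^{-1}=I_p+F(\Gamma_a-I)F^\top .
$$
The eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$. A node has at most $2b$ neighbours among its parent, siblings and children. Hence $\Theta\in\mathcal D((2b+1)m)$.

Under part 2, distinct nodes occupy distinct groups. Apart from isolated vertices, the group graph is then a subgraph of the graph that joins parents to children and siblings to each other. In that graph each vertex lies in at most two family cliques, each with at most $b+1$ vertices. A shortest path never uses two consecutive edges of one clique. So at most $2b^j$ vertices lie at distance $j\ge1$ from a given vertex. Since $1+2\sum_{i=1}^jb^i\le4b^j$, it follows that $\Theta\in\mathcal G(b)$.

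*Step 2: the observed law.* Let $v$ be the sum of the leaf vectors divided by $\sqrt k$. The projection $P$ annihilates the vectors of the internal nodes and fixes the others. By property 3 of Lemma 3,
$$
\Sigma=P+a(f_0v^\top+vf_0^\top).
$$
Choose
$$
t^2=\zeta k\lambda^2/4,\qquad a=\pm\min(t,\rho^{\ell+2}),\qquad\beta=t(v-af_0),
$$
with $t>0$. Then $t\to0$, $C^\top\beta=0$, $\|\beta\|_0\le2k+2$ and $\beta_1=-ta/\sqrt2$. Let $\mathbb P_\pm$ be the law of $(Y,\widetilde Z)$ for the two signs of $a$, averaged over the random pairs. Since $\rho^\ell=k^{-\nu}$, the two values of $\beta_1$ differ by
$$
\sqrt2\,t\min(t,\rho^2k^{-\nu})\ge c\,\phi(k). \tag{6}
$$

*Step 3: the mixtures are close.* This step follows the calculation of Cai and Guo (2017). Fix the sign of $a$, and let $(y,z)$ be one observation. Put $z_0=f_0^\top z$ and $z_\perp=z-z_0f_0$. Then $z_\perp$ is standard normal on the orthogonal complement of $f_0$ in the range of $P$. Direct calculation gives
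$$
\operatorname{Cov}(y,z_0)=0,\qquad\operatorname{Var}(y)=\tau^2:=1+t^2(1-a^2).
$$
Thus $x=(z_0,y/\tau)^\top$ is standard normal in $\mathbb R^2$. Moreover,
$$
\operatorname{Cov}(z_\perp,x)=v\omega^\top,\qquad\omega=\big(a,\ t(1-a^2)/\tau\big)^\top,\qquad\|\omega\|_2^2\le2t^2 .
$$

Let $\mathbb Q$ be the law under which $x$ and $z_\perp$ are independent with these marginals. It depends on neither $v$ nor the sign of $a$. By Mehler's formula, the likelihood ratio of one observation with respect to $\mathbb Q$ is
$$
\Lambda_v=\sum_{j\ge0}\|\omega\|_2^j\,\mathsf H_j(\omega^\top x/\|\omega\|_2)\,\mathsf H_j(v^\top z_\perp),
$$
where the $\mathsf H_j$ are the orthonormal Hermite polynomials. Therefore $\mathbb E_{\mathbb Q}\Lambda_v\Lambda_{v'}=(1-\|\omega\|_2^2\,v^\top v')^{-1}$.

For independent draws $v$ and $v'$, the overlap $S=k\,v^\top v'$ is binomial with parameters $k$ and $1/N$. Since $(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$,
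$$
1+\chi^2(\mathbb P_\pm,\mathbb Q^{\otimes n})\le\mathbb E\,e^{4nt^2S/k}=\mathbb E\,p^{\zeta S}\le\exp(kp^\zeta/N)\le\exp(8mp^{-\zeta}).
$$
The last step uses $k/N\le2k^2/q$ and Condition B. Hence ${\rm TV}(\mathbb P_+,\mathbb P_-)\to0$, and (5) and (6) finish the proof. □

The next lemma shows that no network in $\mathcal G(b)$ spreads dependence faster than the tree. Its proof is the Chebyshev argument of Demko, Moss and Smith (1984).

**Lemma 4.** *Suppose that every group has at most $m$ members and that $\Theta\in\mathcal G(b)$. For every integer $k\ge1$, the vector $\Omega e_1$ is within $\ell_2$ distance $Kk^{-\nu}$ of a $k$-sparse vector.*

*Proof.* The matrix $H=C^\top\Theta C$ has eigenvalues in $[1/\kappa,\kappa]$. Its off-diagonal entries vanish outside the edges of the group graph. For $i\ge1$, let $\mathsf T_i$ be the Chebyshev polynomial of degree $i$. Define a polynomial $\pi_i$ of degree $i-1$ by
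$$
1-x\pi_i(x)=\mathsf T_i\Big(\frac{\kappa+\kappa^{-1}-2x}{\kappa-\kappa^{-1}}\Big)\Big/\mathsf T_i\Big(\frac{\kappa+\kappa^{-1}}{\kappa-\kappa^{-1}}\Big).
$$
The denominator equals $(\rho^i+\rho^{-i})/2$, so $\|H^{-1}-\pi_i(H)\|\le2\kappa\rho^i$.

By (2), $\Omega e_1$ is within $2\kappa^3\rho^i$ of $\Theta e_1-\Theta C\pi_i(H)C^\top\Theta e_1$. This vector is supported on groups within distance $i+1$ of $G_1$, so it has at most $4mb^{i+1}$ nonzero entries. For $k\ge4mb^2$, take the largest $i$ with $4mb^{i+1}\le k$ and use $\rho^i=b^{-i\nu}$. For smaller $k$, use $\|\Omega e_1\|_2\le\kappa$. □

**Proof of Theorem 2.** Let $J$ be the set of non-reference taxa. Let $L$ have columns $e_j-e_{{\rm ref}(j)}$ for $j\in J$, so that $(w,V)=UL=\widetilde ZL$ and $\beta=L\beta_J$. One has $\|u\|_2\le\|Lu\|_2\le\sqrt m\|u\|_2$ and $\|Lu\|_1\le2\|u\|_1$. By Lemma 1, $V$ satisfies (3), with new constants, with high probability.

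The rows of $L$ indexed by $J$ form an identity matrix. By (2), a row of $(w,V)$ therefore has precision matrix $\Omega_{JJ}$. Hence
$$
w=V\gamma+\eta,\qquad\gamma_j=-\Omega_{j1}/\Omega_{11},\qquad\eta\sim N(0,I_n/\Omega_{11}),
$$
with $\eta$ independent of $(V,\epsilon)$.

Let $\gamma^{(j)}$ keep the $j$ largest entries of $\gamma$ in absolute value. Lemma 4 gives $\|\gamma-\gamma^{(j)}\|_2\le Kj^{-\nu}$. Applying this at $\lfloor j/2\rfloor$ shows that the $j$th largest entry is at most $Kj^{-1/2-\nu}$. For any deterministic $j$, one also has $\|V(\gamma-\gamma^{(j)})\|_n\le Kj^{-\nu}$ with high probability.

Put $k=\lfloor\lambda^{-2/(1+2\nu)}\rfloor$. Then $\phi(j)=j\lambda^2$ for $j\le k$, and $\phi(j)=j^{1/2-\nu}\lambda$ for $j>k$. Also $k^{-2\nu}\le Kk\lambda^2$ and $k\lambda^2\to0$.

*Step 1: the fit of $w$ on $V$.* Apply Lemma 2 with $e=\eta$ and $\delta=V(\gamma-\gamma^{(k)})$. With high probability,
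$$
\|\widehat\gamma-\gamma^{(k)}\|_1\le Kk\lambda,\qquad\|\widehat\eta-\eta\|_n\le K\sqrt k\lambda .
$$
The optimality conditions then give
$$
\|V^\top\widehat\eta\|_\infty\le n\mu,\qquad\langle\widehat\eta,w\rangle_n=\|\widehat\eta\|_n^2+\mu\|\widehat\gamma\|_1\ge c_1 \tag{7}
$$
for a constant $c_1>0$.

*Step 2: the slope of $T$.* For any $t,t'$, put $D=\widehat\theta(t)-\widehat\theta(t')$. Monotonicity of the subdifferential of the $\ell_1$ norm gives $\langle VD,R(t)-R(t')\rangle_n\ge0$. Since $R(t)-R(t')=-(t-t')w-VD$,
$$
\|VD\|_n\le|t-t'|\,\|w\|_n. \tag{8}
$$
In particular, $R$ and $T$ are uniquely defined and continuous.

By (4), $\beta_1\in\mathcal I$ with high probability. For every $t\in\mathcal I$, Lemma 2 then applies to $Y-tw$ with $e=\epsilon$, $\delta=(\beta_1-t)w$ and sparsity $s$. It gives $\|\widehat\theta(t)\|_0\le Ks$ simultaneously for all such $t$. Take $t'=\beta_1$. Then $D$ is $2Ks$-sparse, and (3) and (8) give $\|D\|_1\le K\sqrt s\,|t-\beta_1|$. By (7),
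$$
|T(t)-T(\beta_1)|\ge(c_1-K\sqrt s\,\mu)\,|t-\beta_1|\ge c_1|t-\beta_1|/2 .
$$
Because $|T(\widehat\beta_1^{\rm sub})|\le|T(\beta_1)|$, it follows that $|\widehat\beta_1^{\rm sub}-\beta_1|\le4|T(\beta_1)|/c_1$ with high probability.

*Step 3: the size of $T(\beta_1)$.* Put $h=\widehat\theta(\beta_1)-\theta$ and $R=R(\beta_1)=\epsilon-Vh$. The vector $R$ is a function of $(V,\epsilon)$, and $\|V^\top R\|_\infty\le n\mu$. By Lemma 2, with high probability $\|h\|_1\le Ks\lambda$ and $\|Vh\|_n\le K\sqrt s\lambda$.

Suppose first that $s\le k$, so that $\bar\psi=s\lambda^2$. Since $\widehat\eta$ is independent of $\epsilon$, (7) gives
$$
|T(\beta_1)|\le|\langle\widehat\eta,\epsilon\rangle_n|+\mu\|h\|_1=O_P(n^{-1/2}+\bar\psi).
$$

Suppose next that $s>k$. With $g=V(\gamma-\gamma^{(s)})$,
$$
T(\beta_1)=\langle\eta,R\rangle_n+\langle g,\epsilon\rangle_n-\langle g,Vh\rangle_n+\langle V(\gamma^{(s)}-\widehat\gamma),R\rangle_n .
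$$
The first two terms are $O_P(n^{-1/2})$, because $\eta$ is independent of $R$ and $\epsilon$ is independent of $g$. With high probability, the third is at most $Ks^{1/2-\nu}\lambda=K\phi(s)$ in absolute value. This is at most $K\bar\psi$, since $\phi(j)/j$ is nonincreasing. The fourth is bounded by
$$
\mu\big(\|\gamma^{(s)}-\gamma^{(k)}\|_1+\|\gamma^{(k)}-\widehat\gamma\|_1\big)\le K\Big(\lambda\sum_{k<j\le s}j^{-1/2-\nu}+k\lambda^2\Big)=K\bar\psi .
$$
This proves the rate. The interval $\widehat\beta_1^{\rm sub}\pm K(n^{-1/2}+\bar\psi)$ has the required coverage when $K$ is large enough. □

The last lemma shows that closing within large blocks does not hide the network. It is an instance of the separation of sparse from spread-out low-rank structure used by Chandrasekaran, Parrilo and Willsky (2012).

**Lemma 5.** *If every block has at least $m_0=32\kappa^4d^2$ taxa, then for all $\Theta,\Theta'\in\mathcal D(d)$,*
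$$
\|\Theta'-\Theta\|\le5\kappa^2d^2\,|P'(\Theta^{-1}-\Theta'^{-1})P'|_\infty .
$$

*Proof.* Put $D=\Theta'-\Theta$, and assume $D\ne0$. Let $\delta=\max_j\|De_j\|_2$ be attained at $j$, and put $x=De_j/\delta$. The matrix $D$ is symmetric with $2d$-sparse columns. Hence $\|D\|\le\sqrt{2d}\,\delta$ and $\|x\|_1\le\sqrt{2d}$.

Put $u=\Theta x$ and $v=\Theta'e_j$. Columns of $\Theta$ and $\Theta'$ have $\ell_1$ norm at most $\sqrt d\,\kappa$, so $\|u\|_1\le\sqrt2\,d\kappa$ and $\|v\|_1\le\sqrt d\,\kappa$. The block-averaging projection $\Pi=I_p-P'$ satisfies $\|\Pi z\|_2\le\|z\|_1/\sqrt{m_0}$ for every $z$. Thus $a=\Theta^{-1}\Pi u$ and $a'=\Theta'^{-1}\Pi v$ satisfy $\|a\|_2\le1/4$ and $\|Da'\|_2\le\delta/4$.

Since $\Theta^{-1}-\Theta'^{-1}=\Theta^{-1}D\Theta'^{-1}$,
$$
u^\top P'(\Theta^{-1}-\Theta'^{-1})P'v=(x-a)^\top(\delta x-Da')\ge\delta\big(1-\tfrac14-\tfrac14-\tfrac1{16}\big)=\tfrac7{16}\delta .
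$$
The left side is at most $\sqrt2\,d^{3/2}\kappa^2\,|P'(\Theta^{-1}-\Theta'^{-1})P'|_\infty$. Combining this with $\|D\|\le\sqrt{2d}\,\delta$ proves the claim. □

**Proof of Theorem 3.** One has $|S'-P'\Theta^{-1}P'|_\infty=O_P(\lambda)$. The definition of $\widehat\Theta$ and Lemma 5 give $\|\widehat\Theta-\Theta\|=O_P(\lambda)$. Put $u=\Omega e_1$. Applying (2) with an orthonormal $L$ gives
$$
\|\widehat u-u\|_2\le\kappa^4\|\widehat\Theta-\Theta\|=O_P(\lambda).
$$

Let $h=\widehat\beta^n-\beta$, computed on the first half. Then $\|h\|_2=O_P(\sqrt s\lambda)$ by (4). Also $h_1=u^\top\Sigma h$, because $\Omega\Sigma=P$ and $Ph=h$. With $\widehat\Sigma_*=\widetilde Z_*^\top\widetilde Z_*/n_*$, the error of the estimate in step 4 equals
$$
\frac{u^\top\widetilde Z_*^\top\epsilon_*}{n_*}+\frac{(\widehat u-u)^\top\widetilde Z_*^\top\epsilon_*}{n_*}+(u-\widehat u)^\top\Sigma h+\widehat u^\top(\Sigma-\widehat\Sigma_*)h .
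$$
Given the first half, the second and fourth terms are averages of independent centered variables. They are $O_P(\lambda/\sqrt n)$ and $O_P(\sqrt s\lambda/\sqrt n)$ respectively. The third term is $O_P(\sqrt s\lambda^2)$. Averaging over the two halves gives
$$
\widehat\beta_1^{\rm blk}-\beta_1=u^\top\widetilde Z^\top\epsilon/n+O_P(\sqrt s\lambda^2).
$$
Finally, $u^\top\widehat\Sigma u$ is distributed as $\Omega_{11}\chi^2_n/n$, and $\widehat u_1=\Omega_{11}+O_P(\lambda)$. Since $\Omega_{11}\ge1/(2\kappa)$, the coverage statement follows. □

**Proof of Corollary 1.** The function $\phi$ is linear up to $\lambda^{-2/(1+2\nu)}$ and is a power with exponent $1/2-\nu$ beyond that point. Summing the two pieces gives $\bar\psi\le K\psi$ when $\nu\ne1/2$. In every case $\bar\psi\le\psi\log(es)$ and $\bar\psi\le s\lambda^2$.

If $\nu\le1/2$, then $\psi=\phi(s)$. If $\nu>1/2$, then $\psi\asymp\min\{s\lambda^2,\lambda^{4\nu/(1+2\nu)}\}$. Theorems 1 and 2 now give part 1, and part 3 follows by substitution.

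For part 2, note that $\sqrt n\,s^{1/2-\nu}\lambda\ge\sqrt{\log p}\to\infty$ when $\nu\le1/2$. So $\sqrt n\,\psi$ is bounded only if $\sqrt n\,s\lambda^2$ is bounded. The converse follows from $\bar\psi\le s\lambda^2$.

For part 4, apply Theorem 3 with a single block and $d=4bm$. The matching lower bound was shown at the start of the proof of Theorem 1. □
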